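# Sample Efficient Approximation of Nonlinear Operators from Adjoint Data under Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of samples needed to approximate a nonlinear operator nearly as well as the best member of a finite family $\mathcal F$, when each sample consists of one forward and one adjoint evaluation at Gaussian inputs. This is a special case of learning a function from noisy gradients. Without derivative data, order $L=\log|\mathcal F|$ samples are needed in the worst case. Amsel et al. showed that for matrices, access to the adjoint reduces this to about $\sqrt L$.

We show that a polynomial saving holds for every finite family, with no restriction on linearity, degree or dimension, and we determine its exponent. If the observed gradients have fourth moment at most one, the worst-case sample complexity for excess squared error $\alpha$ is $L^{1-\alpha\pm O(\alpha^2)}$, up to factors polynomial in $1/\alpha$. For an integer $d\ge2$ and fixed $\alpha\in(\frac1{d+1},\frac1d)$, it is $\Theta(L^{1-1/d})$, and this remains true if only the second moment is bounded by one. The guarantees are additive and information theoretic, and the output need not lie in $\mathcal F$.

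## 1 Introduction

The training data for a learned PDE solver come from a classical solver, so each sample is expensive. Once a forward problem has been solved, one more linear solve with the adjoint of the linearized equation gives a derivative with respect to all inputs at once. Training on such derivatives is known as Sobolev training [Cza+17] or derivative-informed operator learning [OCVG24], and it often improves accuracy when data are scarce.

For ordinary samples, learning theory has a rule that applies to every hypothesis class. The cost of competing with a finite family $\mathcal F$ is proportional to its description length $\log|\mathcal F|$ [BEHW87; Tsy03]. This paper finds the corresponding rule for samples that include adjoint data, when the inputs are Gaussian.

### 1.1 From Operator Learning to Learning from Gradients

Let $\mathcal A:\mathbb R^{n_1}\to\mathbb R^{n_2}$ be a discretized solution operator. Its input is commonly a Gaussian random field, which we write in whitened coordinates as a standard Gaussian vector $x$. Let $y$ be an independent standard Gaussian vector and set

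$$f(x,y)=\langle y,\mathcal A(x)\rangle,\qquad\text{so that}\qquad \nabla f(x,y)=\big(D\mathcal A(x)^{\mathsf T}y,\ \mathcal A(x)\big).$$

One gradient of $f$ is one adjoint evaluation together with one forward evaluation. When $\mathcal A$ is a matrix $\mathbf A$, these are the products $\mathbf A^{\mathsf T}y$ and $\mathbf Ax$. The map $\mathcal A\mapsto f$ is an $L^2$ isometry onto a closed subspace of mean-zero functions. Any estimate of $f$ can therefore be projected to an equally good estimate of $\mathcal A$.

We thus work with scalar functions. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$, let $\|\cdot\|$ be the $L^2(\gamma)$ norm, and let $|\cdot|$ be the Euclidean norm. For $q\in\{2,4\}$, let $\mathcal M_q$ be the set of laws $P$ of a pair $(x,v)\in\mathbb R^n\times\mathbb R^n$ such that

$$x\sim\gamma,\qquad \mathbb E|v|^q\le1,\qquad \mathbb E[v\mid x]=\nabla f(x)$$

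for some mean-zero $f$ in the Gaussian Sobolev space $H^1(\gamma)$. We call $f$ the *target* of $P$. The noise may depend on $x$, and may be absent.

For example, exact gradients of a centered 1-Lipschitz function give a law in $\mathcal M_4$. For an operator, write $\sigma(x)^2=|\mathcal A(x)|^2+\|D\mathcal A(x)\|_F^2$. Exact forward and adjoint data lie in $\mathcal M_2$ if $\mathbb E\sigma^2\le1$, and in $\mathcal M_4$ if $\mathbb E\sigma^4\le1/3$.

**Problem 1.** *Given a finite family $\mathcal F\subset L^2(\gamma)$ and independent samples from an unknown $P\in\mathcal M_q$ with target $f$, return $\hat f\in L^2(\gamma)$ such that*

$$\mathbb E\|\hat f-f\|^2\le\min_{g\in\mathcal F}\|g-f\|^2+\alpha .$$

Let $k_q(\alpha,L)$ be the least number of samples that suffices for every dimension $n$ and every family with $\log|\mathcal F|\le L$. We always assume $L\ge1$. Since $\mathcal M_4\subset\mathcal M_2$, we have $k_4\le k_2$. The Poincaré inequality gives $\|f\|\le1$, so the range of interest is $\alpha<1$.

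### 1.2 Prior Work

The closest work is that of Amsel et al. on matrices. They showed that a member of any finite family can be recovered from $O(\sqrt L)$ products of $\mathbf A$ and $\mathbf A^{\mathsf T}$ with sign vectors [Ams+25a]. They then obtained a $(3+\epsilon)$-optimal approximation to an arbitrary matrix from $\tilde O(\sqrt L/\epsilon^2)$ adaptive products [Ams+25b]. A note added to that paper reports an improvement to $1+\epsilon$. Without the transpose, $\Omega(L)$ products can be necessary. Musco and Ramesh give nearly instance-optimal bounds for fixed sparsity patterns [MR26].

For nonlinear operators, much of the sample complexity theory concerns evaluations of the operator alone. Learning all Lipschitz or Gaussian Sobolev operators from such data admits no algebraic convergence rate [AMP25; AGM26]. Bizeul and Klartag obtain dimension-dependent rates for Lipschitz functions using low-degree approximation [BK25]. Derivative data have been analyzed for particular models, including reduced-basis neural operators [LOCG25] and two-layer networks [MSDH19]. We know of no earlier bound sublinear in $L$ for arbitrary nonlinear families.

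### 1.3 Beyond Linear Operators

The argument of [Ams+25a] rests on a dichotomy. Either a right query eliminates many candidates, or its answer lies in a short list and can be identified from left queries already made. The second case uses the identity $(\mathbf\Pi\mathbf A)x=\mathbf\Pi(\mathbf Ax)$. There is no such identity for a nonlinear operator, whose adjoint changes with the input. It seems possible that some family reveals only a few bits in each gradient, in which case adjoints would save nothing.

Counting parameters suggests what the best saving could be. A polynomial of degree $d$ in $m$ variables has about $m^d$ coefficients, and a gradient reveals $m$ numbers. This points to the exponent $1-1/d$. A function with $\|\nabla f\|\le1$ is within squared distance $1/(d+1)$ of a degree-$d$ polynomial, which points to $d\approx1/\alpha$.

However, truncating the degree does not reduce the problem to polynomials. The discarded part has small values, but it may carry most of the gradient, and the gradient is what we observe. Passing between polynomials and tensors also typically costs factors exponential in $d$, and hence in $1/\alpha$.

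### 1.4 Our Contributions

We show that the parameter count nevertheless gives the right exponent for arbitrary families. Throughout, $C$ and $c$ are positive absolute constants that may change from line to line.

**Theorem 1.** *For all $L\ge1$ and $0<\alpha\le1/3$,*

$$\alpha^{C}\,L^{1-\frac{\alpha}{1-2\alpha}}\ \le\ k_4(\alpha,L)\ \le\ \alpha^{-C}\,L^{1-\frac{\alpha}{1+2\alpha}} .$$

For instance, take any centered 1-Lipschitz target and any neural architecture with $p$ weights of $b$ bits each. Then $\mathrm{poly}(1/\alpha)\,(pb)^{1-\alpha/(1+2\alpha)}$ gradients suffice to match the best setting of the weights up to excess error $\alpha$. Depth and input dimension play no further role.

For fixed accuracy we find the exact order of growth, and a second moment suffices. Write $f_{>d}$ for the part of the Hermite expansion of $f$ above degree $d$.

**Theorem 2.** *Let $d\ge2$ be an integer, $\epsilon\in(0,1)$ and $\log|\mathcal F|\le L$. There is an estimator that uses at most $(2^d/\epsilon)^C L^{1-1/d}$ samples and satisfies, for every $P\in\mathcal M_2$,*

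$$\mathbb E\|\hat f-f\|^2\le\min_{g\in\mathcal F}\|g-f\|^2+\|f_{>d}\|^2+\epsilon .$$

*Moreover, for $q\in\{2,4\}$ and every fixed $\alpha$ with $\frac1{d+1}<\alpha<\frac1d$,*

$$k_q(\alpha,L)=\Theta_\alpha\big(L^{1-1/d}\big).$$

The optimal exponent is therefore a step function of the accuracy, with values $\frac12,\frac23,\frac34,\dots$. For a linear operator, $f$ is quadratic and $f_{>2}=0$, so the square-root law for matrices corresponds to the first step. The lower bounds in both theorems hold even for algorithms that choose their queries adaptively and receive exact values and gradients.

With only a second moment, the exponential factor in Theorem 2 cannot be avoided.

**Theorem 3.** *For all $L\ge1$ and $0<\alpha\le c$,*

$$e^{c/\alpha}L^{1-C\alpha}\ \le\ k_2(\alpha,L)\ \le\ e^{C/\alpha}L^{1-\alpha/2}.$$

Our main tool is a compression lemma (Lemma 2). If the gradients of a collection of functions lie close to a set of small Gaussian width at each point, then the functions have short approximate descriptions. The set may vary arbitrarily from point to point.

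**Remark 1.** We bound sample complexity only. The estimators come from a minimax argument, and we claim no running time bound. The error is additive, so for matrices our results do not subsume the relative-error guarantee of [Ams+25b]. If the output must lie in $\mathcal F$, the member nearest to $\hat f$ has root-mean-square error at most $3\min_g\|g-f\|+2\sqrt\alpha$.

## 2 Preliminaries

**Notation.** Logarithms, entropy $H$ and mutual information $I$ use base $e$. We write $f=\sum_j f_j$ for the decomposition of $f$ by Hermite degree, and $f_{\le d}=\sum_{j\le d}f_j$. Recall that

$$\|\nabla f\|^2=\sum_j j\|f_j\|^2 .$$

In particular, every target satisfies $\|f_{>d}\|^2\le1/(d+1)$. For $|\rho|\le1$, the noise operator $U_\rho f(x)=\mathbb E_{z\sim\gamma}f(\rho x+\sqrt{1-\rho^2}\,z)$ multiplies $f_j$ by $\rho^j$. It acts on vector fields coordinatewise.

For a random element $Y$ of a Hilbert space, let $\operatorname{mse}(Y\mid X)=\mathbb E\|Y-\mathbb E[Y\mid X]\|^2$. If $X'$ is a function of $X$, then

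$$\operatorname{mse}(Y\mid X')=\operatorname{mse}(Y\mid X)+\operatorname{mse}\big(\mathbb E[Y\mid X]\ \big|\ X'\big).\tag{1}$$

If $\tilde Y$ is a conditionally independent copy of $Y$ given $X$, then

$$\operatorname{mse}(Y\mid X)=\tfrac12\mathbb E\|Y-\tilde Y\|^2\le\mathbb E\|Y\|^2.\tag{2}$$

We use the following standard facts.

* **Hypercontractivity** [Nel73]. For $|\rho|\le1/2$, we have $\|U_\rho f\|\le\|f\|_{L^{5/4}(\gamma)}$. This extends to vector fields because $|U_\rho u|\le U_\rho|u|$.
* **Markov's coefficient bound** [BE95]. A polynomial $p$ of degree at most $N$ satisfies $|p^{(i)}(0)|\le N^i\max_{[-1,1]}|p|$.
* **Matrix deviation.** If $\Gamma\in\mathbb R^{M\times n}$ has independent $\mathcal N(0,1/M)$ entries and $K\subset\mathbb R^n$ is finite, then

$$\mathbb E\max_{u\in K}\big(|\Gamma u|-|u|\big)^2\le\frac CM\,\mathbb E_{z\sim\gamma}\max_{u\in K}\langle z,u\rangle^2.\tag{3}$$

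The first-moment version of (3) is [Ver18, Theorem 9.1.1]. The second moment follows from the Gaussian Poincaré inequality, since the maximum deviation is a $(\max_K|u|/\sqrt M)$-Lipschitz function of $\sqrt M\,\Gamma$.

### 2.1 Reduction to a Known Prior

Fix $d\in\mathbb N\cup\{\infty\}$ and let $b(f)=\min_{g\in\mathcal F}\|g-f\|^2+\|f_{>d}\|^2$, where $f_{>\infty}=0$. Write $Z_i$ for the $i$th sample and $Z^k=(Z_1,\dots,Z_k)$.

**Claim 1.** *Suppose that $\operatorname{mse}(f\mid Z^k)\le\mathbb E\,b(f)+\alpha$ for every family with $\log|\mathcal F|\le L$ and every finitely supported prior on $\mathcal M_q$. Then for every such family and every $\alpha'>\alpha$, some randomized $k$-sample estimator satisfies $\mathbb E\|\hat f-f\|^2\le b(f)+\alpha'$ for all $P\in\mathcal M_q$.*

*Proof.* First restrict to laws in $\mathcal M_q$ that have a Lebesgue density. Let $\gamma_{2nk}$ be the standard Gaussian measure on the space of $k$ samples. Estimators with values in the unit ball of $L^2(\gamma)$ form a weakly compact convex subset of the Hilbert space $L^2(\gamma_{2nk};L^2(\gamma))$. This set contains every posterior mean.

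For each $P$, the risk is convex in the estimator. It is also norm-continuous, by bounded convergence along almost everywhere convergent subsequences. Hence it is weakly lower semicontinuous. The average excess risk is linear in the prior, so the minimax theorem [Fan53] gives one estimator with excess at most $\alpha$ for all these laws.

For a general law, choose $a\in(0,1)$ with $\alpha/a^2\le\alpha'$. Replace each $v$ by $av+(1-a)z$, where $z$ is an independent, centered, nondegenerate Gaussian vector with $\mathbb E|z|^4\le1$. The new law has a density, lies in $\mathcal M_q$, and has target $af$. Apply the estimator for $a\mathcal F$ and divide its output by $a$. ∎

Until Section 4, the law $P$ is drawn from a fixed finitely supported prior, and $f$ is its target.

### 2.2 Filters

We control high degrees using signed averages of noise operators, a device familiar from proofs of Pisier's inequality [BM87].

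**Definition 1.** Let $\mu$ be a finitely supported signed measure. Its support must lie in $[-1,1]$ if $q=4$, and in $[-\frac12,\frac12]$ if $q=2$. Set

$$\omega_j=\int\rho^{j-1}d\mu(\rho),\qquad Sf=\sum_{j\ge1}\omega_jf_j,\qquad U_\mu=\int U_\rho\,d\mu(\rho).$$

For $B\ge1$, we call $S$ a *$B$-filter* if $\mu$ has total variation at most $B$ and $|\omega_j|\le\min\{1,B/j\}$ for all $j\ge1$.

Note that $\nabla Sf=U_\mu\nabla f$.

**Claim 2.** *Let $\eta\in(0,\frac12]$.*

1. *For $q=4$, the multipliers $\omega_j=(1-\eta)^{j-1}$ define a $(1/\eta)$-filter. It satisfies $\operatorname{mse}(f\mid X)\le\operatorname{mse}(Sf\mid X)+2\eta$ for every $X$.*
2. *For $q=2$ and every $d\ge1$, there is a $(2^d/\eta)^C$-filter with $\omega_j=1$ for $j\le d$ and $|\omega_j|\le\eta$ for $j>d$.*

*Proof.* For the first part, let $\mu$ be a unit mass at $1-\eta$. Then $j\omega_j\le\sum_{i<j}(1-\eta)^i\le1/\eta$. Also $1-\omega_j^2\le2\eta j$, so

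$$\operatorname{mse}(f\mid X)-\operatorname{mse}(Sf\mid X)=\sum_j(1-\omega_j^2)\operatorname{mse}(f_j\mid X)\le2\eta\,\mathbb E\|\nabla f\|^2\le2\eta.$$

For the second part, consider the functional $p\mapsto\sum_{i<d}p^{(i)}(0)/i!$ on polynomials of degree at most $N$, where $N\ge d$. With respect to the maximum norm on $[-\frac12,\frac12]$, Markov's bound shows that its norm is at most

$$\sum_{i<d}\frac{(2N)^i}{i!}\le8^de^{N/4}.$$

By the Hahn–Banach and Carathéodory theorems, it is represented by a finitely supported measure on that interval with at most this total variation. This measure has $\omega_j=1$ for $j\le d$ and $\omega_j=0$ for $d<j\le N+1$. For larger $j$,

$$|\omega_j|\le8^de^{N/4}2^{-(j-1)}\le8^d(2/3)^{j-1}.$$

Taking $N=\lceil C(d+\log(1/\eta))\rceil$ gives $j|\omega_j|\le\eta$ for all $j>d$. ∎

### 2.3 Warm-Up: $O(\log|\mathcal F|)$ Samples

Imagine that the learner is told which member of $\mathcal F$ is best. We will use samples to make this advice unnecessary.

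**Definition 2.** *Advice at time $t$* is a finitely valued random variable $W$ that is a function of $(P,Z^t)$. Its *length* is $H(W\mid Z^t)$.

The initial advice $W_0$ is a member of $\mathcal F$ nearest to $f$, and its length is at most $L$. Let $\mathrm{OPT}=\mathbb E\min_g\|g-f\|^2$. If $S$ is a filter or an orthogonal projection, then $\operatorname{mse}(Sf\mid W_0)\le\mathrm{OPT}$.

Let $W$ be advice of length at most $\ell$ at time $t$, and let $D>0$. By the chain rule, the quantities $I(W;Z_{s+1}\mid Z^s)$ for $s\ge t$ sum to at most $\ell$. As in correlation rounding [RT12], there is therefore an integer $s$ with

$$t\le s\le t+\ell/D\qquad\text{and}\qquad I(W;Z_{s+1}\mid Z^s)\le D.\tag{4}$$

We put $h=\mathbb E[f\mid W,Z^s]$ and write $(x,v)=Z_{s+1}$.

Fix a value of $Z^s$. Given $W=w$, the law of $(x,v)$ is a mixture of laws in $\mathcal M_q$. It therefore lies in $\mathcal M_q$, and its target is the corresponding value $h_w$ of $h$. In particular, $x$ is independent of $W$. Let $\mathrm{KL}_w(x)$ be the relative entropy of the law of $v$ given $(x,W=w)$ with respect to its law given $x$. The mean of $\mathrm{KL}_W(x)$ is the mutual information for this value of $Z^s$.

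The next claim lets us discard rare events.

**Claim 3.** *Fix $Z^s$. Let $\mathcal E$ be an event of conditional probability at most $\delta$, and let $r_w(x)=\mathbb E[v\mathbf 1_{\mathcal E}\mid x,W=w]$. For every $B$-filter,*

$$\big(\mathbb E\|U_\mu r_W\|^2\big)^{1/2}\le B\delta^{1/4}.$$

*Proof.* It suffices to show that $\mathbb E\|U_\rho r_W\|^2\le\sqrt\delta$ for each $\rho$ in the support of $\mu$. If $q=4$, the left side is at most $\mathbb E|v|^2\mathbf 1_{\mathcal E}\le\sqrt\delta$. If $q=2$, hypercontractivity and Hölder's inequality give

$$\|U_\rho r_w\|^2\le\|r_w\|_{L^{5/4}}^2\le\Pr[\mathcal E\mid W=w]^{3/5}\le\Pr[\mathcal E\mid W=w]^{1/2}.$$

Now average over $w$ using Jensen's inequality. ∎

**Lemma 1 (Removing advice).** *If (4) holds and $S$ is a $B$-filter, then $\operatorname{mse}(Sh\mid Z^s)\le6B^2D^{1/3}$.*

*Proof.* Fix $Z^s$ and let $\mathcal E=\{|v|^2>1/\delta\}$, an event of probability at most $\delta$. Write $\nabla h_w=u_w+r_w$, with $r_w$ as in Claim 3. The field $u_w$ is the conditional mean of a vector of length at most $\delta^{-1/2}$. Pinsker's inequality gives

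$$|u_w(x)-\mathbb E_Wu_W(x)|^2\le2\,\mathrm{KL}_w(x)/\delta .$$

Apply $U_\mu$, use Claim 3 for the remainder, and average over $Z^s$. The Poincaré inequality then gives

$$\operatorname{mse}(Sh\mid Z^s)^{1/2}\le B\big(\sqrt{2D/\delta}+\delta^{1/4}\big).$$

Take $\delta=D^{2/3}$. ∎

Apply Lemma 1 to $W_0$ with the first filter of Claim 2. Together with (1) and Claim 1, this proves $k_4(\alpha,L)\le(2/\alpha)^CL$. To do better, we will shorten the advice before removing it.

## 3 Main Result

With far fewer than $L$ samples, (4) can only be used with $D\gg1$. The next gradient is then not predictable, but it carries only about $D$ nats of information about the advice. We will show that, up to a small remainder, its possible conditional means form a set of Gaussian width about $\sqrt D$. This set plays the role of the short list of answers in [Ams+25a].

About $D$ random linear measurements preserve distances within such a set. We write the Gaussian input as a sum of many small independent steps and replace the steps, one at a time, by samples from a small random set. Each replacement changes second moments only through a gradient, so it nearly preserves distances between the functions. When all steps have been replaced, the part of degree at most $d$ is described by about $D^d$ numbers. These numbers become the new advice.

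Two earlier ideas are related. Gopalan, Guruswami and Raghavendra use values on a small random grid as advice when list decoding tensor codes [GGR11]. Eldan uses the Gaussian width of the set of all gradients of one function [Eld18]. Our width is instead taken over many functions at one point.

**Definition 3.** The *width* of a finite collection of vector fields $u=(u_w)$ is

$$\operatorname{width}(u)=\Big(\mathbb E\max_w\langle z,u_w(x)\rangle^2\Big)^{1/2},$$

where $x,z\sim\gamma$ are independent.

### 3.1 Compressing Functions Whose Gradients Have Small Width

Let $x_1,\dots,x_T\sim\gamma$ be independent blocks, and let $\bar x=T^{-1/2}\sum_ix_i$. Let $\mathbb E_i$ denote integration over $x_i$. Let $Q_i$ be the orthogonal projection onto functions that are affine in $x_i$, and let $Q=Q_1\cdots Q_T$. A function $G$ in the range of $Q$ can be written as $\sum_{J\subseteq[T]}G^J$, where $G^J$ is multilinear in $(x_i)_{i\in J}$.

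The following procedure computes advice. It is part of the analysis and uses no samples.

---

**Algorithm 1** Grid Summary

**Input:** A mean-zero function $g$, parameters $d$ and $\eta$, and a grid of vectors $z_{i,a}\in\mathbb R^n$ for $i\in[T]$, $a\in[M]$.

**Output:** An integer vector with $N=\sum_{j=1}^d\binom TjM^j\le(TM)^d$ entries.

1. Let $G=Q[g(\bar x)]$.
2. For each $J\subseteq[T]$ with $1\le|J|\le d$ and each $a\in[M]^J$, let $c_{J,a}=M^{-|J|/2}\,G^J\big((z_{i,a_i})_{i\in J}\big)$.
3. Return the numbers $c_{J,a}\sqrt N/\eta$, each rounded toward zero.

---

**Lemma 2 (Compression).** *Let $W$ be a finitely valued random variable, let $B,\beta\ge1$, let $\eta\in(0,1)$, and let $d\ge1$ be an integer. For each value $w$, let $g_w$ be a mean-zero function and $u_w$ a vector field. Suppose that*

$$\|\nabla g_w\|\le1,\qquad\sum_jj^3\|(g_w)_j\|^2\le B^2,\qquad\operatorname{width}(u)\le\beta,\qquad\mathbb E\|\nabla g_W-u_W\|^2\le\eta^2 .$$

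*Then there is a map $\phi$ such that*

$$H(\phi(W))\le\Big(\frac{40B^2\beta^2}{\eta^6}\Big)^d\qquad\text{and}\qquad\operatorname{mse}(g_W\mid\phi(W))\le\mathbb E\|(g_W)_{>d}\|^2+C\eta .$$

*Proof.* Take $T=\lceil B^2/\eta^2\rceil$ and $M=\lceil\beta^2/\eta^2\rceil$. Let the grid $\mathcal Z=(z_{i,a})$ consist of independent standard Gaussian vectors, independent of $W$. Let $Y$ be the output of Algorithm 1 on $g_W$, and write $G_w=Q[g_w(\bar x)]$.

**Step 1: The projection $Q$ loses little.** Let $g$ have pure Hermite degree $j$. Applying noise with correlation $\rho_i$ to each block $x_i$ applies noise with correlation $\frac1T\sum_i\rho_i$ to $\bar x$. Thus

$$\big\langle g(\bar x),\,(U_{\rho_1}\otimes\dots\otimes U_{\rho_T})\,g(\bar x)\big\rangle=\Big(\frac1T\sum_i\rho_i\Big)^j\|g\|^2 .$$

Comparing coefficients, the part of $g(\bar x)$ with block degrees $(j_1,\dots,j_T)$ has squared norm $\binom{j}{j_1,\dots,j_T}T^{-j}\|g\|^2$. The fraction removed by $Q$ is therefore the probability of a collision when $j$ balls are thrown into $T$ bins. This is at most $j^2/T$. Summing over degrees gives

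$$\|(1-Q)[g_w(\bar x)]\|\le\eta,\qquad\|(1-Q)[(\nabla g_w)(\bar x)]\|\le\eta.\tag{5}$$

Let $\nabla_i$ be the gradient in block $i$. Gaussian integration by parts gives $\nabla_iQ_i=\mathbb E_i\nabla_i$, so

$$\xi_{w,i}:=\sqrt T\,\nabla_iG_w=\mathbb E_iQ[(\nabla g_w)(\bar x)].$$

Set $\bar u_{w,i}=\mathbb E_i[u_w(\bar x)]$ and $r_{w,i}=\xi_{w,i}-\bar u_{w,i}$. All three fields depend only on the blocks $x_{-i}$ other than $x_i$. By (5), the hypotheses and Jensen's inequality,

$$\|\xi_{w,i}\|\le1,\qquad\mathbb E\|r_{W,i}\|^2\le4\eta^2,\qquad\mathbb E\max_w\langle z,\bar u_{w,i}(x_{-i})\rangle^2\le\beta^2.\tag{6}$$

**Step 2: Replacing the blocks by the grid.** Let $\tilde W$ be a conditionally independent copy of $W$ given $(\mathcal Z,Y)$. The pair $(W,\tilde W)$ may depend on the grid. However, $(\tilde W,\mathcal Z)$ has the same law as $(W,\mathcal Z)$, so each of $W$ and $\tilde W$ is separately independent of the grid. Put $\Delta=G_W-G_{\tilde W}$.

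Let $\hat\gamma_i$ be the uniform measure on the $2M$ vectors $\pm z_{i,a}$, and define

$$\lambda_i=\hat\gamma_1\otimes\dots\otimes\hat\gamma_i\otimes\gamma^{\otimes(T-i)}.$$

Let $\Gamma_i$ be the matrix with rows $z_{i,a}/\sqrt M$, and let $\xi=\xi_{W,i}-\xi_{\tilde W,i}$. The function $\Delta$ is affine in $x_i$ with slope $\xi/\sqrt T$, and both $\gamma$ and $\hat\gamma_i$ are centered. Therefore

$$\|\Delta\|^2_{L^2(\lambda_{i-1})}-\|\Delta\|^2_{L^2(\lambda_i)}=\frac1T\int\big(|\xi|^2-|\Gamma_i\xi|^2\big)\,d\lambda_i\le\frac2T\int|\xi|\,\big(|\xi|-|\Gamma_i\xi|\big)_+\,d\lambda_i.\tag{7}$$

Define

$$e_i(x_{-i})=\max_{w,w'}\Big|\,|\bar u_{w,i}-\bar u_{w',i}|-|\Gamma_i(\bar u_{w,i}-\bar u_{w',i})|\,\Big|.$$

The triangle inequality gives $|\xi|\le|\xi_{W,i}|+|\xi_{\tilde W,i}|$ and

$$|\xi|-|\Gamma_i\xi|\le e_i+|r_{W,i}|+|\Gamma_ir_{W,i}|+|r_{\tilde W,i}|+|\Gamma_ir_{\tilde W,i}|.$$

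We estimate each term in the norm $(\mathbb E\int(\cdot)^2d\lambda_i)^{1/2}$. No single term involves both $W$ and $\tilde W$. After averaging over the grid, $x_{-i}$ is standard Gaussian, and $x_{-i}$, $\Gamma_i$ and $W$ are independent. The same holds with $\tilde W$ in place of $W$.

By (6), the norm of $|\xi|$ is at most $2$. Each of the four remainder terms has norm at most $2\eta$, because $\mathbb E\,\Gamma_i^{\mathsf T}\Gamma_i$ is the identity. By (3) and (6), the norm of $e_i$ is at most $C\beta/\sqrt M\le C\eta$. Cauchy–Schwarz now bounds the expectation of (7) by $C\eta/T$. Summing over $i$ gives

$$\mathbb E\|\Delta\|^2_{L^2(\lambda_0)}\le\mathbb E\|\Delta\|^2_{L^2(\lambda_T)}+C\eta.\tag{8}$$

**Step 3: Error.** Each $\hat\gamma_i$ is symmetric, so the components $\Delta^J$ are orthogonal in $L^2(\lambda_T)$. Also $\Delta^\emptyset=0$.

The components with $|J|\le d$ have total squared norm $\sum_{J,a}(c_{J,a}-\tilde c_{J,a})^2$, where $c$ and $\tilde c$ are computed from $g_W$ and $g_{\tilde W}$. These two functions have the same summary $Y$, so this sum is at most $4\eta^2$.

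For the remaining components, (2) and the independence of $W$ and $\mathcal Z$ give

$$\tfrac12\,\mathbb E\Big\|\sum_{|J|>d}\Delta^J\Big\|^2_{L^2(\lambda_T)}\le\mathbb E\Big\|\sum_{|J|>d}G_W^J\Big\|^2_{L^2(\lambda_T)}=\mathbb E\big\|Q[(g_W)_{>d}(\bar x)]\big\|^2\le\mathbb E\|(g_W)_{>d}\|^2.$$

Combining these bounds with (2), (5) and (8), we get

$$\operatorname{mse}(g_W\mid\mathcal Z,Y)\le\tfrac12\mathbb E\|\Delta\|^2_{L^2(\lambda_0)}+2\eta^2\le\mathbb E\|(g_W)_{>d}\|^2+C\eta.\tag{9}$$

**Step 4: Length.** We have $\sum_{J,a}\mathbb E\,c_{J,a}^2\le\mathbb E\|g_W\|^2\le1$. The entries of $Y$ thus have average second moment at most $\eta^{-2}$. An integer random variable with second moment $\sigma^2$ has entropy at most $\frac12\log(2\pi e(\sigma^2+\frac1{12}))$ [CT06]. By subadditivity and concavity,

$$H(Y\mid\mathcal Z)\le\bar H:=N\log(5/\eta).$$

For each fixed grid, $Y$ is a function of $W$. Let $R(\mathcal Z)\in[0,1]$ be the resulting mean squared error and $\ell(\mathcal Z)$ the resulting entropy. Some grid satisfies

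$$R(\mathcal Z)+\eta\,\ell(\mathcal Z)/\bar H\le\mathbb ER+\eta .$$

For this grid, the error exceeds (9) by at most $\eta$. The entropy is at most

$$\frac{2\bar H}{\eta}\le\frac{10}{\eta^2}\Big(\frac{4B^2\beta^2}{\eta^4}\Big)^d\le\Big(\frac{40B^2\beta^2}{\eta^6}\Big)^d.\qquad∎$$

### 3.2 Shortening the Advice

We return to the notation of Section 2.3.

**Lemma 3 (Shortening advice).** *Suppose that (4) holds with $D\ge1$. Let $S$ be a $B$-filter, let $d\ge1$ be an integer, and let $\eta\in(0,\frac12]$. Then there is advice $W'$ at time $s$, which is a function of $(W,Z^s)$, such that*

$$H(W'\mid Z^s)\le\big((B/\eta)^CD\big)^d\qquad\text{and}\qquad\operatorname{mse}(Sh\mid W',Z^s)\le\sup_{j>d}\frac{\omega_j^2}{j}+\eta .$$

*Proof.* Let $D'=D/\eta$. The values of $Z^s$ for which the mutual information exceeds $D'$ have probability at most $\eta$. For these values we let $W'$ be constant. Since $\|Sh\|\le1$, they contribute at most $\eta$ to the error.

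Fix any other value of $Z^s$. Put $\delta=\frac12(\eta/B)^4$ and

$$\mathcal E=\{|v|^2>1/\delta\}\cup\{\mathrm{KL}_W(x)>D'/\delta\}.$$

This event has probability at most $2\delta$. Let $u_w(x)=\mathbb E[v\mathbf 1_{\mathcal E^c}\mid x,W=w]$. By Claim 3,

$$\mathbb E\|\nabla Sh_W-U_\mu u_W\|^2\le\eta^2 .$$

**Bounding the width.** Fix $z\in\mathbb R^n$ and let $\zeta=\langle z,v\rangle/|v|$, with $\zeta=0$ if $v=0$. If $\mathrm{KL}_w(x)>D'/\delta$, then $u_w(x)=0$. Otherwise, Jensen's inequality and the variational formula for relative entropy give

$$\langle z,u_w(x)\rangle^2\le\frac1\delta\,\mathbb E[\zeta^2\mid x,W=w]\le\frac4\delta\Big(\frac{D'}\delta+\log\mathbb E\big[e^{\zeta^2/4}\mid x\big]\Big).$$

The right side is nonnegative and does not depend on $w$. For fixed $v\ne0$ and $z\sim\gamma$, the variable $\zeta$ is standard normal. The logarithm therefore has mean at most $\log\sqrt2$, and $\operatorname{width}(u)^2\le6D'/\delta^2$.

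By Jensen's inequality, $U_\rho$ does not increase width. Hence

$$\operatorname{width}(U_\mu u)^2\le B^2\operatorname{width}(u)^2\le24B^{10}D/\eta^9 .$$

**Compressing.** The functions $g_w=Sh_w$ satisfy

$$\|\nabla g_w\|\le1,\qquad\sum_jj^3\|(g_w)_j\|^2\le B^2,\qquad\|(g_w)_{>d}\|^2\le\sup_{j>d}\omega_j^2/j .$$

Apply Lemma 2 with the fields $U_\mu u_w$, and let $W'=\phi(W)$. The range of $W$ has finitely many partitions, so we can choose $\phi$ measurably in $Z^s$ by taking the first partition that meets both bounds. The length of $W'$ is at most $(960B^{12}D/\eta^{15})^d$, and the error is at most $\sup_{j>d}\omega_j^2/j+C\eta$. Replacing $\eta$ by $\eta/C$ completes the proof. ∎

### 3.3 Proofs of the Upper Bounds

*Proof of the upper bound in Theorem 1.* We show that for every integer $d\ge2$ and every $\epsilon\in(0,1)$,

$$k_4\big(\tfrac1d+\epsilon,\,L\big)\le(2/\epsilon)^CL^{1-1/d}.\tag{10}$$

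The prefactor does not depend on $d$. Let $\eta=\epsilon/5$, and let $S$ be the first filter of Claim 2, so that $B=1/\eta$. Let $K=(B/\eta)^C$ be the factor in Lemma 3, and let $m=L^{1/d}$.

**Case 1: $m<K$.** The length of $W_0$ is already at most $L\le Km^{d-1}$. We keep this advice.

**Case 2: $m\ge K$.** Use (4) with $D=m/K$, which takes at most $Km^{d-1}$ samples. Apply Lemma 3 with degree $d-1$. The new advice has length at most $m^{d-1}$. By (1), the mean squared error for $Sf$ increases by at most $1/d+\eta$.

In both cases we now hold advice of length at most $Km^{d-1}$. Use (4) with $D_*=(\eta/(6B^2))^3$ and remove the advice by Lemma 1.

**Correctness.** Removing the advice adds at most $\eta$ to the error. Passing from $Sf$ to $f$ adds at most $2\eta$. At the final time $k$, therefore,

$$\operatorname{mse}(f\mid Z^k)\le\mathrm{OPT}+\tfrac1d+4\eta<\mathrm{OPT}+\tfrac1d+\epsilon .$$

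**Sample complexity.** We have $k\le K(1+1/D_*)m^{d-1}\le(2/\epsilon)^CL^{1-1/d}$. This bound does not depend on the prior, and further samples cannot increase the mean squared error. Claim 1 now gives (10).

Finally, take $d=\lceil1/\alpha\rceil+1$ and $\epsilon=\alpha^2/2$. Then $1/d+\epsilon\le\alpha$ and $1/d\ge\alpha/(1+2\alpha)$. ∎

For Theorem 2 we shorten the advice repeatedly. We track only $f_{\le d}$, so that the error from high degrees is paid once.

*Proof of the upper bounds in Theorems 2 and 3.* For $i\ge0$, set

$$m_i=2^{-i}L^{1/d},\qquad\eta_i=\frac{\epsilon}{8(i+1)^2}.$$

Let $S_i$ be the second filter of Claim 2 with parameter $\eta_i$. For this filter and accuracy $\eta_i$, the factor $(B/\eta_i)^C$ in Lemma 3 is at most $K_i:=(2^d(i+1)/\epsilon)^{C}$, after enlarging $C$. Let $i^*$ be the first index with $m_i<2K_i$.

Round $i$ starts with advice of length at most $m_i^d$. This holds for $i=0$. If $i<i^*$, use (4) with $D=m_i/(2K_i)\ge1$ and apply Lemma 3 with degree $d$. This takes at most $2K_im_i^{d-1}$ samples, and the new advice has length at most $(K_iD)^d=m_{i+1}^d$.

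In round $i^*$, the advice has length at most $m_{i^*}^d\le2K_{i^*}m_{i^*}^{d-1}$. Take the second filter of Claim 2 with $\eta=1/2$, whose parameter satisfies $B_*\le2^{Cd}$. Use (4) with $D_*=(\epsilon/(12B_*^2))^3$ and remove the advice by Lemma 1.

**Correctness.** All these filters satisfy $(Sh)_{\le d}=h_{\le d}$. The error bounds for $Sh$ in Lemmas 1 and 3 therefore also hold for $h_{\le d}$. By (1), round $i<i^*$ increases the mean squared error for $f_{\le d}$ by at most $\eta_i^2+\eta_i\le2\eta_i$. The last round adds at most $\epsilon/2$. At the final time $k$,

$$\operatorname{mse}(f\mid Z^k)\le\operatorname{mse}(f_{\le d}\mid Z^k)+\mathbb E\|f_{>d}\|^2\le\mathrm{OPT}+\mathbb E\|f_{>d}\|^2+0.92\,\epsilon .$$

**Sample complexity.** Since $d\ge2$, we have $m_i^{d-1}\le2^{-i}L^{1-1/d}$. Hence

$$k\le\frac2{D_*}\sum_{i\ge0}K_i2^{-i}L^{1-1/d}\le(2^d/\epsilon)^CL^{1-1/d}.$$

Claim 1 gives the estimator in Theorem 2. Because $\|f_{>d}\|^2\le\frac1{d+1}$, the choice $\epsilon=\alpha-\frac1{d+1}$ gives the $O_\alpha(L^{1-1/d})$ bound. The choice $d=\lceil1/\alpha\rceil$ and $\epsilon=\alpha^2/2$ gives the upper bound in Theorem 3. ∎

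## 4 Lower Bounds

Our hard instances extend the dense matrix block of [Ams+25a] to tensors. Split the input into blocks $x^{(1)},\dots,x^{(d)}\in\mathbb R^m$ and let $N=m^d$. For $\theta\in\mathbb R^N$, define

$$f_\theta(x)=\langle\theta,\,x^{(1)}\otimes\dots\otimes x^{(d)}\rangle .$$

Then $\|f_\theta\|=|\theta|$ and $\|\nabla f_\theta\|^2=d|\theta|^2$. A gradient consists of $md$ linear measurements of $\theta$, and these also determine the value $f_\theta(x)$. Taking the last block as $y$ shows that $f_\theta$ has the form $\langle y,\mathcal A(x)\rangle$. The bounds for gradient data therefore also hold for operators with forward and adjoint data.

**Claim 4.** *Let $\theta$ be uniform on the unit sphere of $\mathbb R^N$. Any estimate $\hat\theta$ based on $r$ adaptive linear measurements has $\mathbb E|\hat\theta-\theta|^2\ge1-r/N$.*

*Proof.* We may assume that $r<N$ and that the measurement directions are orthonormal. By induction, conditional on the answers so far, the unmeasured component of $\theta$ is uniform on a sphere in the orthogonal complement. The answers thus have the law of the first $r$ coordinates of $\theta$. The posterior mean is the measured component, whose expected squared length is $r/N$. ∎

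**Theorem 4.** *Let $d\ge1$ be an integer and $0<\alpha<1/d$. Set $\kappa=1-\alpha d$ and suppose that $L\ge(900d/\kappa^3)^d$. There is a family with $\log|\mathcal F|\le L$ for which the following holds. Any algorithm with excess error at most $\alpha$ for all mean-zero targets satisfying $\mathbb E|\nabla f|^4\le1$ needs*

$$k\ge\frac{\kappa^2}{17d}\,L^{1-1/d}$$

*queries, even if they are adaptive and return exact values and gradients. If the queries return only values, it needs $k\ge\kappa^2L/17$.*

*Proof.* Let $\epsilon=\kappa/12$ and $m=\lfloor(\kappa L/3)^{1/d}\rfloor$. The assumption on $L$ gives $m\ge2d/\epsilon^2$. Put $a=(d(1+\epsilon))^{-1/2}$. Let $\mathcal F$ consist of the functions $af_\theta$ for $\theta$ in a $\sqrt\epsilon$-net of the unit sphere. We can choose the net so that

$$\log|\mathcal F|\le N\log(3/\sqrt\epsilon)\le3N/\kappa\le L .$$

Draw $\theta$ uniformly from the sphere and use $af_\theta$ as the target.

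**The moment condition.** The squared length of the gradient in block $i$ equals $|\Pi\theta|^2\prod_{l\ne i}|x^{(l)}|^2$, where $\Pi$ is an orthogonal projection of rank $m$ depending on $x$. We have

$$\mathbb E|\Pi\theta|^4=\frac{m(m+2)}{N(N+2)},\qquad\mathbb E|x^{(l)}|^4=m(m+2).$$

Thus $\mathbb E|\nabla_if_\theta|^4\le(1+2/m)^d\le1+4d/m$. Let $V(\theta)=d^{-2}\,\mathbb E_x|\nabla f_\theta|^4$. Minkowski's inequality gives $\mathbb EV\le1+4d/m$, and Jensen's inequality gives $V\ge1$. Markov's inequality applied to $V-1$ yields

$$\Pr[V>1+2\epsilon]\le\frac{2d}{m\epsilon}\le\epsilon .$$

Outside this event, $af_\theta$ satisfies the fourth-moment condition.

**Counting measurements.** Project the algorithm's output onto the convex set $\{af_{\theta'}:|\theta'|\le1\}$ to obtain an estimate $\hat\theta$. For targets that satisfy the moment condition, its expected squared error is at most $\epsilon+\alpha/a^2$. For the others, it is at most $4$. Therefore

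$$\mathbb E|\hat\theta-\theta|^2\le\alpha d+6\epsilon=1-\kappa/2 .$$

Claim 4 gives $kmd\ge\kappa N/2$ for gradient queries, and $k\ge\kappa N/2$ for value queries. Since $m\ge d$, we have $N\ge\kappa L/(3e)$. Together with $m\le L^{1/d}$, this proves both bounds. ∎

At least one sample is always needed when $\alpha<1$, as the family $\{\pm x_1\}$ shows. With Theorem 4, this proves the lower bound in Theorem 2 for all $L\ge1$. The case $d=1$ of Theorem 4 shows that values alone require $\Omega_\alpha(L)$ queries.

*Proof of the lower bound in Theorem 1.* Let $d_0=\lfloor1/\alpha\rfloor-1$ and $m_0=900/\alpha^4$. For $d\le d_0$ we have $\kappa\ge\alpha$. Theorem 4 therefore gives $k\ge\alpha^3L^{1-1/d}/17$ whenever $L\ge m_0^d$.

If $L\ge m_0^{d_0}$, take $d=d_0$ and use $1/d_0\le\alpha/(1-2\alpha)$. If $m_0^2\le L<m_0^{d_0}$, take the largest $d$ with $m_0^d\le L$. Then $L^{1/d}\le m_0^2$, so $k\ge\alpha^CL$. If $L<m_0^2$, then $k\ge1\ge\alpha^CL$. ∎

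Under a second-moment bound alone, the hard instance can be placed in a region that random samples rarely reach.

*Proof of the lower bound in Theorem 3.* Add a Gaussian coordinate $x_0$. For $t\ge1$, let $\psi(x_0)$ be the multiple of $(x_0-t)_+$ with $\|\psi\|=1$. Standard Gaussian tail estimates give

$$\mathbb E(x_0-t)_+^2\ge t^{-2}\Pr[x_0>t+1/t]\ge c\,t^{-2}\Pr[x_0>t].$$

Hence $\|\psi'\|^2\le C_1t^2$ for an absolute constant $C_1\ge1$. Choose

$$t^2=\frac1{8C_1\alpha},\qquad d=\lfloor t^2/4\rfloor,\qquad m=\max\{1,\lfloor(L/2)^{1/d}\rfloor\}.$$

For small enough $\alpha$, we have $t\ge1$ and $d\ge2$.

Use the target $2\sqrt\alpha\,\psi f_\theta$, with $\theta$ uniform on the sphere. Its squared gradient norm is $4\alpha(\|\psi'\|^2+d)\le1$, so its exact gradients give a law in $\mathcal M_2$. Let $\mathcal F$ correspond to a $\frac12$-net of the sphere. The net has at most $5^N$ points, and has two points if $m=1$, so $\log|\mathcal F|\le L$.

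Excess error $\alpha$ implies $\mathbb E|\hat\theta-\theta|^2\le\frac14+\frac14$. A sample with $x_0\le t$ reveals nothing about $\theta$, and any other sample reveals at most $md$ linear measurements. Applying Claim 4 conditionally on the sample points gives

$$k\,e^{-t^2/2}\,md\ge N/2 .$$

Since $m^{d-1}\ge2^{-d}L^{1-1/d}$ and $2d\le2^d$, we conclude that

$$k\ge e^{t^2/2}\,4^{-d}L^{1-1/d}\ge e^{c/\alpha}L^{1-C\alpha}.\qquad∎$$
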